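# A short proof of the Dembo–Steihaug convergence theorem for truncated-Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a twice continuously differentiable function with bounded level sets, the main theorem of Dembo and Steihaug states that their truncated-Newton algorithm drives the gradient to zero, and that the iterates converge if the Hessian is positive definite at one of their limit points. We give a short proof from first principles. It holds, in exact arithmetic, for every positive curvature tolerance, every forcing sequence and every choice of Wolfe or Goldstein steplengths. Convergence of the iterates follows by comparing two bounds on the function value at the limit point. No unit-step theorem, upper bound on the steplength or Łojasiewicz inequality is needed. We also give brief proofs of the companion results on unit steps, convergence rates and negative curvature.

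*Key words:* Unconstrained Optimization, Truncated-Newton Methods, Conjugate Gradients, Global Convergence.

## 1. Introduction

We study the problem

$$\underset{x\in R^n}{\text{minimize}}\quad f(x) \tag{1.1}$$

under two standing assumptions:

(1) $f$ is of class $C^2$, with gradient $g$ and Hessian $H$.

(2) Every level set $L(x_0)=\{x: f(x)\le f(x_0)\}$ is bounded.

Norms are Euclidean, and $f_k$, $g_k$, $H_k$ denote values at $x_k$.

A linesearch method chooses a descent direction $p_k$ and sets $x_{k+1}=x_k+\lambda_kp_k$. Suppressing the index $k$, write

$$\psi(\lambda)=f(x_k+\lambda p_k)-f_k,\qquad D=-\psi'(0)=-g_k^Tp_k .$$

We call $\lambda>0$ *acceptable* if it satisfies

$$\psi(\lambda)\le-\alpha\lambda D \tag{1.2}$$

together with either the Wolfe condition

$$\psi'(\lambda)\ge-\beta D \tag{1.3}$$

or the Goldstein condition

$$\psi(\lambda)\ge-\beta\lambda D. \tag{1.4}$$

Here $0<\alpha<\frac12$ and $\alpha<\beta<1$ are fixed, with $\beta>\frac12$ when (1.4) is used.

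Dembo and Steihaug [4] obtain $p_k$ by applying conjugate gradients to $H_kp=-g_k$ and stopping early. Their main theorem asserts that $g_k\to0$, and that $x_k\to x^*$ whenever $x^*$ is a limit point with $H(x^*)$ positive definite. The obstacle to the second assertion is that (1.2)–(1.4) contain no explicit upper bound on $\lambda_k$. One must therefore exclude long jumps away from $x^*$. We know of three approaches.

(i) The argument in [4] extends the unit-step theorem of Dennis and Moré [5] and then appeals to a result of Ortega and Rheinboldt. It presumes that the unit step is acceptable near $x^*$ and is actually taken. Neither is a hypothesis of the theorem.

(ii) The textbook capture theorem [2, Section 1.2] assumes bounded steplengths. This suits a backtracking search, but does not directly cover (1.2)–(1.4).

(iii) Absil, Mahony and Andrews [1] allow unbounded steplengths. They combine a descent inequality $f_k-f_{k+1}\ge c\|g_k\|\|x_{k+1}-x_k\|$ with a Łojasiewicz gradient inequality, and bound the length of the path by telescoping a power of $f_k-f(x^*)$. Zeng, Liu, Ouyang and Milzarek [11] give an analysis of this type for a truncated-Newton method based on MINRES.

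The third approach is the closest to ours. We keep its descent inequality and replace the rest by one application of Taylor's theorem. Put $e_k=\|x_k-x^*\|$. For $x_k$ near $x^*$, and some $\mu>0$,

$$f_k-\|g_k\|e_k+\tfrac12\mu e_k^2\;\le\; f(x^*)\;\le\; f_k-c\|g_k\|\,\|x_{k+1}-x_k\|.$$

Comparing the two ends gives $e_{k+1}=O(\|g_k\|)$, which both traps the iterates and makes them converge.

Section 2 states the algorithm and the theorems, and Section 3 gives two extensions. The proofs are in the Appendix. They use only elementary calculus and linear algebra, and they include the required facts about conjugate gradients and linesearches.

## 2. Truncated-Newton methods

Fix a curvature tolerance $\epsilon$ and a forcing sequence $\eta_k\ge0$. The TNCG algorithm of [4] computes $p=p_k$ from $g=g_k\ne0$, $H=H_k$ and $\eta=\eta_k$ as follows. Arithmetic is exact throughout.

**Minor iteration**

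*Step 1.* Put $z_0=0$, $d_0=r_0=-g$ and $i=0$.

*Step 2.* If

$$d_i^THd_i\le\epsilon\|d_i\|^2, \tag{2.1}$$

return $p=-g$ when $i=0$, and $p=z_i$ when $i>0$.

*Step 3.* Put

$$a_i=\frac{\|r_i\|^2}{d_i^THd_i},\qquad z_{i+1}=z_i+a_id_i,\qquad r_{i+1}=r_i-a_iHd_i .$$

Return $p=z_{i+1}$ if

$$\|r_{i+1}\|\le\eta\|g\|. \tag{2.2}$$

*Step 4.* Put $b_i=\|r_{i+1}\|^2/\|r_i\|^2$ and $d_{i+1}=r_{i+1}+b_id_i$. Increase $i$ by one and go to Step 2.

In [4] the number $\|d_i\|^2$ is carried by the recurrence $\delta_0=\|r_0\|^2$, $\delta_{i+1}=\|r_{i+1}\|^2+b_i^2\delta_i$. This gives the same algorithm, because $d_i^Tr_{i+1}=0$ by Lemma A.1. Our proofs also allow any other norm in (2.2).

The major iteration takes *any* acceptable $\lambda_k$. If some $g_k=0$, the algorithm stops at a stationary point and there is nothing further to prove. We therefore assume $g_k\neq0$ for all $k$. The theorems are numbered as in [4], and the first is the main one.

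**Theorem 2.1.** *Let $\epsilon>0$. Every minor iteration terminates, an acceptable steplength always exists, and $g_k\to0$. If $H(x^*)$ is positive definite at a limit point $x^*$ of $\{x_k\}$, then $x_k\to x^*$.*

The only property of the returned directions that the proof uses is

$$-g_k^Tp_k\ge\gamma\max\{\|g_k\|^2,\|p_k\|^2\}, \tag{2.3}$$

with $\gamma>0$ independent of $k$. In particular, the unit step plays no part. This matters for the full statement: if $f(x)=2x^2$ and $\epsilon=4$, then $x_k+p_k=-3x_k$, so the unit step is never acceptable. For smaller $\epsilon$ the situation is different.

**Theorem 2.2.** *Suppose that $x_k\to x^*$ and that all eigenvalues of $H(x^*)$ exceed $\epsilon>0$. Then, for all large $k$, the minor iteration ends through (2.2) and $\lambda=1$ is acceptable.*

Once unit steps are taken, the rate is governed by the residual $\rho_k=H_kp_k+g_k$. The next result is due to Dembo, Eisenstat and Steihaug [3] and is quoted without proof in [4].

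**Theorem 2.3.** *Let $\epsilon>0$. Suppose that $x_k\to x^*$, that $H(x^*)$ is positive definite, and that $\lambda_k=1$ for all large $k$.*

(i) *$e_{k+1}=o(e_k)$ if and only if $\|\rho_k\|=o(\|g_k\|)$.*

(ii) *If $H$ is Lipschitz continuous at $x^*$ and $0<t\le1$, then $e_{k+1}=O(e_k^{1+t})$ if and only if $\|\rho_k\|=O(\|g_k\|^{1+t})$.*

Under the hypotheses of Theorems 2.2 and 2.3(ii), the choice $\eta_k\le\|g_k\|^t$ therefore gives order at least $1+t$. The last theorem concerns a single minor iteration.

**Theorem 2.4.** *Let $\epsilon=\eta=0$. If $g$ is not orthogonal to some eigenvector of $H$ with a nonpositive eigenvalue, then the minor iteration finds a direction with $d_i^THd_i\le0$.*

## 3. Extensions

Neither result in this section is needed for Section 2.

### 3.1. Finite differences

A variant in [4] avoids the Hessian by replacing $Hd_i$ and $a_i$ with

$$q_i=\frac{g(x_k+\sigma_id_i)-g_k}{\sigma_i},\qquad a_i=\frac{d_i^Tr_0}{d_i^Tq_i}, \tag{3.1}$$

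where $\sigma_i>0$. For this variant, [4] asserts the second part of Theorem 2.1 only when an upper bound on the steplengths is available. Our proof needs no such bound.

**Theorem 3.1.** *Let $\epsilon>0$, and fix $N\ge1$ and $\Delta>0$. Suppose that each minor iteration uses (3.1) with $\sigma_0\|d_0\|\le\Delta$, and returns $z_N$ if it completes $N$ updates. Then all conclusions of Theorem 2.1 hold.*

### 3.2. Constants independent of the dimension

Our simplest value of $\gamma$ involves $n$, as does the bound $\|p\|\le\max\{n/\epsilon,1\}\|g\|$ proved in [4]. This dependence can be removed.

**Theorem 3.2.** *Let $\epsilon>0$ and $\|H\|\le M$, where $M>0$. The minor iteration of Section 2 satisfies (2.3) with a constant $\gamma$ that depends only on $\epsilon$ and $M$.*

## 4. Conclusion

Theorem 2.1 rests on one induction for the minor iteration, the classical linesearch estimate, and a comparison of two bounds on $f(x^*)$. The last step is the principal simplification. It replaces the unit-step and attraction arguments of [4], and the gradient inequality and path-length estimate of [1]. We have not seen it used for this theorem, although so elementary an observation may have appeared in other settings.

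The other ingredients are known, and we have only shortened their presentation. The relations in Lemma A.1 are due to Hestenes and Stiefel [7]. Lemma A.2 is a variant of the direction estimate in [4], from which we take the use of the first conjugate gradient step and the identity $p^T(Hp+g)=0$. The argument for $g_k\to0$ is that of Wolfe [10] and Zoutendijk; see [8, Chapter 3]. The proofs of Theorems 2.2 and 2.3 condense ideas of [5] and [3].

For Theorem 2.4, a sign induction replaces the polynomial construction in [4]. The underlying persistence of residual components also follows from the positivity of the Ritz values [9, Section 2.1], and their growth is used in [6] to escape saddle points.

## Appendix

Let $m$ be the number of times that Step 3 is executed in a minor iteration.

**Lemma A.1.** *Let $\epsilon\ge0$. The residuals $r_l$ are mutually orthogonal, $m\le n$, and all generated vectors satisfy*

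$$d_j^Tr_l=\begin{cases}\|r_j\|^2,& l\le j,\\ 0,& l>j.\end{cases} \tag{A.1}$$

**Proof.** Since $d_0=r_0$, (A.1) holds for $j=l=0$. Suppose that it holds for $j,l\le i$ and that $r_{i+1}$ is computed. No exit has yet occurred, so $r_j\ne0$ and $a_j>0$ for $j\le i$. For $j<i$ we have $a_jd_i^THd_j=d_i^T(r_j-r_{j+1})=0$. As $H$ is symmetric,

$$d_j^Tr_{i+1}=d_j^Tr_i-a_id_j^THd_i=0\qquad(j\le i),$$

because the two terms vanish for $j<i$ and cancel for $j=i$. By Step 4, $r_0,\dots,r_i$ lie in the span of $d_0,\dots,d_i$, so they too are orthogonal to $r_{i+1}$. If $d_{i+1}$ is computed, then

$$d_{i+1}^Tr_l=r_{i+1}^Tr_l+b_id_i^Tr_l=\|r_{i+1}\|^2\qquad(l\le i+1),$$

where only the second term contributes for $l\le i$, and only the first for $l=i+1$. This completes the induction. Each execution of Step 3 starts from a nonzero residual orthogonal to all earlier ones, so $m\le n$. ∎

**Lemma A.2.** *Let $\epsilon>0$ and $\|H\|\le M$, where $M>0$. Then (2.3) holds with $\gamma=\min\{1,1/M,\epsilon/n\}$.*

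**Proof.** If $m=0$, then $p=-g$ and the claim is clear. Otherwise $p$ is the sum of the increments $v_j=a_jd_j$, $0\le j<m$. By (A.1) and the failure of (2.1),

$$-g^Tv_j=a_jd_j^Tr_0=a_j^2\,d_j^THd_j\ge\epsilon\|v_j\|^2. \tag{A.2}$$

Summing and applying the Cauchy–Schwarz inequality gives $-g^Tp\ge(\epsilon/n)\|p\|^2$. Keeping only the term $j=0$ gives $-g^Tp\ge a_0\|g\|^2\ge\|g\|^2/M$. ∎

**Proof of Theorem 2.1.** The set $L(x_0)$ is compact. Hence $f$ is bounded below, and some $M>0$ bounds $\|H\|$ on the convex hull of $L(x_0)$.

*The iteration is well defined.* Let $x_k\in L(x_0)$. By the lemmas, $p_k$ exists and satisfies (2.3), so $D>0$. The function $\psi(\lambda)+\alpha\lambda D$ is negative for small $\lambda>0$ and positive for large $\lambda$. At its first positive zero, $\psi(\lambda)=-\alpha\lambda D$ and $\psi'(\lambda)\ge-\alpha D$. Since $\alpha<\beta$, this $\lambda$ satisfies (1.2)–(1.4). Every acceptable steplength keeps $x_{k+1}$ in $L(x_0)$.

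*The gradients tend to zero.* There is $\xi\in(0,\lambda_k]$ with $\psi'(\xi)\ge-\beta D$, by (1.3) or by (1.4) and the mean value theorem. Therefore

$$(1-\beta)D\le\psi'(\xi)-\psi'(0)\le\lambda_kM\|p_k\|^2\le\lambda_kMD/\gamma .$$

Thus $\lambda_k\ge(1-\beta)\gamma/M$. Since $\alpha\gamma\lambda_k\|g_k\|^2\le f_k-f_{k+1}\to0$, we obtain $g_k\to0$.

*The iterates converge.* Choose $\mu>0$ and a ball $B$ centered at $x^*$ on which all eigenvalues of $H$ are at least $\mu$. If $x_k\in B$, Taylor's theorem gives

$$f(x^*)\ge f_k-\|g_k\|e_k+\tfrac12\mu e_k^2 .$$

On the other hand, $f_k$ decreases to $f(x^*)$, and $D\ge\gamma\|g_k\|\|p_k\|$ by (2.3). With $s_k=\|x_{k+1}-x_k\|$, condition (1.2) therefore gives

$$f(x^*)\le f_{k+1}\le f_k-\alpha\gamma\|g_k\|s_k .$$

Comparing the two bounds,

$$\alpha\gamma\|g_k\|s_k+\tfrac12\mu e_k^2\le\|g_k\|e_k .$$

Each term on the left is at most the right side, so $s_k\le e_k/(\alpha\gamma)$ and $e_k\le2\|g_k\|/\mu$. Hence

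$$x_k\in B\quad\Longrightarrow\quad e_{k+1}\le e_k+s_k\le\frac2\mu\Bigl(1+\frac1{\alpha\gamma}\Bigr)\|g_k\|. \tag{A.3}$$

For all large $k$ the last expression is smaller than the radius of $B$, so $x_k\in B$ implies $x_{k+1}\in B$. The iterates visit $B$ infinitely often, and so they eventually stay there. Now (A.3) gives $e_k\to0$. ∎

This completes the proof of the main theorem. We turn to the companion results.

**Proof of Theorem 2.2.** For large $k$ the matrix $H_k-\epsilon I$ is positive definite. Each $d_i$ is nonzero by (A.1), so (2.1) cannot occur and the exit is through (2.2). The final residual is $r_m=-g_k-H_kp_k$, and $p_k^Tr_m=0$ by (A.1). Hence $\psi''(0)=p_k^TH_kp_k=D$.

By (2.3), $\|p_k\|\le\|g_k\|/\gamma\to0$ and $\|p_k\|^2\le D/\gamma$. Thus, uniformly for $0\le\lambda\le1$,

$$|\psi''(\lambda)/D-1|\le\|H(x_k+\lambda p_k)-H_k\|/\gamma\to0 .$$

Integrating from $\psi(0)=0$ and $\psi'(0)=-D$, we find that $\psi'(1)/D\to0$ and $\psi(1)/D\to-\frac12$. So $\lambda=1$ eventually satisfies (1.2) and (1.3), and also (1.4) when $\beta>\frac12$. ∎

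**Proof of Theorem 2.3.** Theorem 2.1 gives $g(x^*)=0$. Put $u_k=x_k-x^*$. For large $k$,

$$H_ku_{k+1}-\rho_k=H_ku_k-g_k=\int_0^1\bigl[H_k-H(x^*+\tau u_k)\bigr]u_k\,d\tau .$$

The right side is $o(e_k)$, and it is $O(e_k^2)$ if $H$ is Lipschitz continuous at $x^*$. Since $H(x^*)$ is nonsingular, the ratios $\|H_ku_{k+1}\|/e_{k+1}$ and $\|g_k\|/e_k$ eventually lie between two positive constants. Dividing the identity by $e_k$ proves (i), and dividing it by $e_k^{1+t}$ proves (ii). ∎

**Proof of Theorem 2.4.** Let $Hw=\theta w$ with $\theta\le0$, and scale $w$ so that $w^Tr_0=w^Td_0=1$. As long as the minor iteration runs, $a_i$ and $b_i$ are positive and

$$w^Tr_{i+1}=w^Tr_i+a_i|\theta|\,w^Td_i,\qquad w^Td_{i+1}=w^Tr_{i+1}+b_i\,w^Td_i .$$

By induction, all these inner products are at least $1$. No residual vanishes, so (2.2) never holds. The iteration is finite by Lemma A.1, and must therefore end through (2.1). ∎

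**Proof of Theorem 3.1.** Enlarge $M$ so that it also bounds $\|H\|$ within distance $\Delta$ of $L(x_0)$. The definition (3.1) of $a_j$ gives (A.2) directly, with $q_j$ in place of $Hd_j$. Also $\|q_0\|\le M\|d_0\|$, so $a_0\ge1/M$ whenever $a_0$ is computed. The proof of Lemma A.2 therefore yields (2.3) with $N$ in place of $n$.

If the curvature test uses the recurrence $\delta_j$, then induction and the Cauchy–Schwarz inequality give $\|d_j\|^2\le(j+1)\delta_j$. In that case (A.2) holds with $\epsilon/N$ in place of $\epsilon$, and (2.3) follows with $N^2$ in place of $n$. In both cases the proof of Theorem 2.1 applies unchanged. ∎

**Proof of Theorem 3.2.** We may assume $m\ge1$. Put $\kappa=M/\epsilon$ and $t_j=\|r_j\|^2/\|d_j\|$ for $j<m$. The failure of (2.1) gives $\|v_j\|\le t_j/\epsilon$. Since the residuals are orthogonal,

$$\|r_{j+1}\|\le\|r_j-r_{j+1}\|=\|Hv_j\|\le\kappa t_j .$$

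For $j+1<m$, divide the identity $\|d_{j+1}\|^2=\|r_{j+1}\|^2+b_j^2\|d_j\|^2$ by $\|r_{j+1}\|^4$ to obtain

$$t_{j+1}^{-2}=\|r_{j+1}\|^{-2}+t_j^{-2}\ge(1+\kappa^{-2})\,t_j^{-2}.$$

As $t_0=\|g\|$, it follows that

$$\|p\|\le\frac{\|g\|}{\epsilon}\sum_{j\ge0}(1+\kappa^{-2})^{-j/2}\le C\|g\|,\qquad C=\frac{2(1+\kappa^2)}{\epsilon}.$$

Together with $-g^Tp\ge\|g\|^2/M$, this gives (2.3) with $\gamma=\min\{1,1/M,1/(MC^2)\}$. ∎
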